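# The Price of Determinism in Robust POMDPs with Noisy Observations and Restarts

Claude

*Autonomous unpublished manuscript*

A decision-maker who faces both a hidden state and ambiguous transition probabilities may have to randomize to attain his maximin utility. Deterministic policies have been proposed as an approximation, and we ask how much they lose. We study finite Robust Partially Observable Markov Decision Processes (RPOMDPs) with horizon $T$, stage utilities in $[0,1]$, uniformly noisy observations, and ambiguity sets that are strongly independent over time and have boundedly many vertices. If restarting a policy costs at most $\kappa$ and nature observes nothing, some deterministic policy loses at most $\kappa\log^*T+O(1)$ in total utility, where $\log^*$ is the iterated logarithm. A four-state model attains this bound, including its coefficient. For a class of models with switching costs and a unique optimal mixed action, we determine the loss against such a nature up to an additive constant, and trace the $\log^*T$ term to ambiguity in the observation noise. We also give sharp worst-case bounds of orders $\log\log T$ and $\log T$ when nature acquires information slowly, and show that the loss can be linear when she observes every action.

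*Key words:* Robust POMDPs; Ambiguity; Deterministic policies; Purification; Switching costs; Randomness extraction.

## 1. Introduction

In an RPOMDP, a decision-maker (DM) controls a system whose state he cannot see, while an adversarial nature selects the distributions that govern its transitions and observations. Rasouli and Saghafian (2018) identify randomized policies as a main source of difficulty in these models, and suggest approximating them by deterministic ones. They also classify nature by what she knows: a *perfect adversarial* nature sees the DM's actions, and an *absolutely imperfect* nature sees nothing. They do not bound the error of the approximation. We call this error the *price of determinism*, and study how it depends on the horizon and on nature's information.

The question matters wherever decisions must be a function of the record. A physician, for example, may be unable to justify choosing a drug by a coin toss. His test results are noisy, so he could use their noise in place of the coin. But the law of that noise is itself chosen by nature. A coin built from $n$ observations can retain an exponentially small bias, which nature exploits for as long as the physician relies on it. He can build a better coin later, at the cost of restarting the treatment.

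Our first result shows that very few restarts are needed. Suppose that stage utilities lie in $[0,1]$, that each period's ambiguity set has boundedly many vertices and does not depend on earlier selections, and that no observation has conditional probability above $2^{-h}$. Let $\kappa$ bound the cost of a restart, and let $B_t$ count the bits that nature can receive by period $t$. The price of determinism then obeys the following bounds, up to an additive constant.

| Nature's information | Bound on the price of determinism |
|---|---|
| none, or $B_t=O(\log t)$ | $\kappa\log^*T$ |
| $B_t\le t^\alpha$, with $0<\alpha<1$ | $\kappa\log\log T/\log(1/\alpha)$ |
| $B_t\le bt$, with $0<b<h$ | $\kappa\log T/\log(h/b)$ |

Each bound is attained by an example, with the same coefficient. Note that $\log^*T\le5$ for all $T\le 2^{65536}$.

Our second and main result explains why the first row cannot be replaced by a constant. We consider repeated decisions with switching costs and a unique optimal mixed action, against a nature who sees nothing. If the possible noise distributions form a full-dimensional set, however small, the price is $\kappa^*\log^*T+O(1)$. Here $\kappa^*$ is the expected cost of switching between two independent draws from the optimal mixed action. If the set is not full-dimensional, the price is bounded.

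Our third result concerns a perfect adversarial nature. Theorem 8 of Rasouli and Saghafian (2018) states that deterministic policies are optimal against her. We show that this can fail when the DM does not observe her selections, and that the price can then be linear in $T$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the upper bounds. Sections 5 and 6 study the roles of ambiguous noise and of nature's information, and Section 7 concludes. Proofs are collected in the appendix.

## 2. Literature

In fully observed robust models, deterministic policies are optimal under state-action rectangularity (Iyengar 2005), but need not be under S-rectangularity (Wiesemann et al. 2013). For RPOMDPs, Bovy et al. (2024) show that optimal values and policies depend on when nature must commit to her choices. With $n$ fixed candidate models, an optimal policy can mix over at most $n$ deterministic ones (see Bovy et al. 2026, Proposition 5.3). We are not aware of earlier bounds on how the loss from a single deterministic policy grows with the horizon of an RPOMDP.

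Replacing randomization by private observations is known as purification (see, e.g., Aumann et al. 1983). Our Lemma 1 adapts the sampling and union-bound argument of Ahlswede (1978) and Newman (1991). Applied once, that argument gives a loss of $O(\log T)$ against a nature who sees nothing. We reduce this to $\log^*T$ and prove that the reduction is best possible.

The closest dynamic studies concern repeated matrix games with limited randomness (Neyman and Okada 2000, Gossner and Vieille 2002), including coins whose law depends on the actions (Gossner and Tomala 2005). They characterize long-run average payoffs. Valizadeh and Gohari (2019) add convergence rates for a source of known law and an opponent who sees all actions. From this literature we take the device of generating a block of actions from earlier observations, and the entropy argument behind Theorem 4. The losses in our table are invisible in long-run averages.

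Finally, Beigi, Etesami and Gohari (2017) study sources whose law is chosen by an adversary who sees the past symbols. For full-support distributions, a fair bit can be approximately extracted exactly when some nonzero function has mean zero under all of them. The same condition separates the two cases of our Theorem 2, and our policy for the bounded case is a variant of the martingale extractor of Beigi, Bogdanov, Etesami and Guo (2017). The obstruction in the other case is different. Against a nature who sees nothing, extraction is always possible, but we show that an accurate output cannot remain stable over time.

## 3. The Model

Logarithms are in base 2, $\|\cdot\|$ is the $\ell_1$ norm, and $e_a$ is the point mass at $a$. We write $y_{1:t}$ for $(y_1,\dots,y_t)$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^*x=\min\{k\ge 0:\mathrm{tow}(k)\ge x\}$.

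### 3.1. RPOMDPs and Deterministic Policies

The sets $\mathbf S_t,\mathbf A_t,\mathbf Y_t,\mathbf Y^n_t$ of states, actions, observations and nature's signals are finite. The initial state has a given distribution. Period $t=1,\dots,T$ proceeds as follows.

1. The DM takes an action $a_t$ and earns $u_t(s_t,a_t)$, which he does not directly observe.
2. Nature receives a signal $y^n_t$, drawn from a given law that depends on $(s_t,a_t)$. She then selects a kernel $\gamma_t=\psi_t(y^n_{1:t})$ from a set $\mathbf\Gamma_t$.
3. The pair $(s_{t+1},y_t)$ is drawn from $\gamma_t(\cdot\mid s_t,a_t)$, and the DM observes $y_t$.

This is the model of Rasouli and Saghafian (2018) with strongly independent ambiguity, written in terms of kernels. Discounting is absorbed into $u_t$, and any past noise on which nature's signal depends is absorbed into the state.

A *deterministic policy* $d$ sets $a_t=d_t(y_{1:t-1})$. A *randomized policy* $\sigma$ is a distribution over deterministic policies, which by Kuhn's theorem is equivalent to randomizing period by period. Let $J(\sigma,\psi)$ be the expected total utility. Randomization does not help nature against a fixed $\sigma$.

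**Definition 1 (Price of Determinism).** Let $V=\max_\sigma\inf_\psi J(\sigma,\psi)$ and $V^{\det}=\max_d\inf_\psi J(d,\psi)$. The *price of determinism* is $D=V-V^{\det}$.

We measure nature's information by
$$B_t=\sum_{\tau\le t}\log|\mathbf Y^n_\tau| ,$$
so an absolutely imperfect nature has $B_t=0$. Our upper bounds use three assumptions.

- **(A1)** Stage utilities lie in $[0,1]$.
- **(A2)** For some $N\ge2$, each $\mathbf\Gamma_t$ lies in the convex hull of at most $N$ of its members, called its vertices.
- **(A3)** For some $h>0$, every observation has probability at most $2^{-h}$ under every state, action and kernel.

Expected utility over any set of periods is affine in each selected kernel $\psi_t(y^n_{1:t})$ separately. Under (A2), nature can therefore be restricted to vertices, as in the convex hull equivalence theorem of Rasouli and Saghafian (2018).

### 3.2. The Cost of a Restart

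For an interval $I$ of periods, the *interval problem* is the RPOMDP restricted to $I$ in which nature also chooses the starting state, unseen by the DM. Both sides use only what they observe within $I$. We denote its maximin value over randomized policies by $\underline V(I)$.

**Definition 2 (Restart Cost).** A number $\kappa\ge0$ is a *restart cost* if every partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_k$ satisfies
$$V\le\sum_{j=1}^k\underline V(I_j)+\kappa k. \tag{1}$$

Simple conditions give a restart cost that does not depend on $T$. We say that the DM can *force* a state in $\mathbf S_{t+1}$ if some action leads to it surely, from every state and under every kernel. Nature can force it if some kernel does so from every state and under every action.

**Proposition 1 (Sufficient Conditions).** *Under (A1) and (A2), $\kappa=1$ is a restart cost in each of the following cases.*

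*(a) For every $t<T$, some state in $\mathbf S_{t+1}$ can be forced both by the DM and by nature.*

*(b) Nature is absolutely imperfect, and for every $t<T$ the DM can force every state in $\mathbf S_{t+1}$.*

Case (a) covers, for instance, a machine that is replaced either at the DM's request or after a breakdown that nature may cause.

## 4. Approximation by Deterministic Policies

The next function gives a number of early observations that suffices to supply the DM's randomness until period $t$:
$$F(t)=\min\Big\{t,\ \Big\lceil \frac{B_t+7\log t+\log N}{h}\Big\rceil\Big\}.$$
We write $F^k$ for its $k$-fold iterate.

**Theorem 1 (General Bound).** *If (A1)–(A3) hold and $\kappa$ is a restart cost, then for every integer $k\ge0$,*
$$D\le\kappa(k+1)+F^k(T)+1 .$$

The policy behind this bound gives up the first $F^k(T)$ periods. It then restarts after periods $F^k(T),\dots,F(T)$, each time using all its observations so far to select a plan for the next interval. The bound does not involve the number of states or actions.

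**Corollary 1 (Three Regimes).** *Under the assumptions of Theorem 1, the following hold for $T\ge2$.*

*(a) If $B_t\le b(1+\log t)$ for all $t$, with $b\ge 0$, then $D\le\kappa\log^*T+C$.*

*(b) If $B_t\le t^\alpha$ for all $t$, with $0<\alpha<1$, then $D\le\kappa\log\log T/\log(1/\alpha)+C$.*

*(c) If $B_t\le bt$ for all $t$, with $0<b<h$, then $D\le\kappa\log T/\log(h/b)+C$.*

*The constant $C$ depends only on $\kappa$, $h$, $N$, and $b$ or $\alpha$.*

**Remark 1 (Role of the Assumptions).** Neither noise nor restarts can be dispensed with. In repeated matching pennies without observations, nature predicts every action of a deterministic DM. The same is true with noisy observations if his first action binds him for the whole horizon. In both cases $D$ is linear in $T$, although nature sees nothing.

## 5. The Role of Ambiguous Noise

One might expect that a better construction would remove the factor $\log^*T$. To test this, we introduce a class of models whose price can be computed up to an additive constant.

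**Definition 3 (Switching RPOMDPs).** A *switching RPOMDP* is specified by finite sets $\mathbf A,\mathbf G,\mathbf W$ with $|\mathbf W|\ge2$, and by:

- a payoff $r:\mathbf A\times\mathbf G\to\mathbb R$;
- a cost $c:\mathbf A\times\mathbf A\to[0,\infty)$ that satisfies $c(a,a)=0$ and the triangle inequality;
- a nonempty set $\mathbf\Lambda$ of distributions on $\mathbf W$, all of whose entries are at least some $\eta>0$.

The state $(p,g)\in\mathbf A\times\mathbf G$ consists of the previous action and a hidden condition, and is initially uniform. Action $a$ earns $r(a,g)-c(p,a)$. In each period nature selects $(g',\lambda)\in\mathbf G\times\mathbf\Lambda$. The state then becomes $(a,g')$, and the DM observes a draw from $\lambda$.

The initial distribution affects only the first period's utility. Replacing it by a known initial state changes the results below by at most a constant.

**Theorem 2 (Price of Determinism with Switching Costs).** *Fix a switching RPOMDP with an absolutely imperfect nature. Suppose that the DM has a unique optimal mixed action $x^*$ in the matrix game $r$, and let*
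$$\kappa^*=\sum_{a,a'}x^*(a)\,x^*(a')\,c(a,a').$$
*Then, as $T\to\infty$:*

*(a) If $\mathbf\Lambda$ spans $\mathbb R^{\mathbf W}$, then $D=\kappa^*\log^*T+O(1)$.*

*(b) If $\mathbf\Lambda$ does not span $\mathbb R^{\mathbf W}$, then $D=O(1)$.*

A randomized DM can draw one action from $x^*$ and keep it. A deterministic DM must instead keep the law of his action close to $x^*$ under every sequence of noise distributions. When $\mathbf\Lambda$ spans, conditioning on the first $n$ observations is a signed combination of such sequences, with total weight exponential in $n$. His action must therefore become nearly independent of those observations within exponentially many periods. He is forced to redraw it at least once in each of about $\log^*T$ successive windows.

**Example 1 (Two Drugs).** A physician prescribes one of two drugs, and nature decides which of them the infection resists. Let $\mathbf A=\mathbf G=\mathbf W=\{0,1\}$ and $\kappa\in[0,1/4]$, and set
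$$r(a,g)=(1-2\kappa)\,\mathbb 1\{a\ne g\},\qquad c(p,a)=2\kappa\,\mathbb 1\{a\ne p\}.$$
The matrix game has value $v=1/2-\kappa$, the action $x^*$ is uniform, and $\kappa^*=\kappa$. Let $\mathbf\Lambda$ be a closed interval of Bernoulli laws with parameters in $(0,1)$. Adding $2\kappa$ to the utilities changes neither $D$ nor (1), and (A1)–(A3) then hold with $N=4$.

Suppose that nature's signals do not depend on the DM's actions. A uniformly drawn constant action gives $\underline V(I)\ge v|I|-\kappa$. In the full problem, every policy earns exactly $v-\kappa$ in the first period, and nature can hold it to $v$ in each later period. Hence $V=vT-\kappa$, and $\kappa$ is a restart cost.

If nature sees nothing and $\mathbf\Lambda$ has positive length, Theorem 2 gives $D=\kappa\log^*T+O(1)$. This four-state model therefore attains Corollary 1(a). If $\mathbf\Lambda$ is a single point, $D$ is bounded.

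## 6. The Role of Nature's Information

The other two bounds of Corollary 1 are attained when nature reads the DM's test results with a delay. No ambiguity in the noise is needed for this.

**Theorem 3 (Delayed Disclosure).** *In Example 1, let $\mathbf\Lambda$ contain only the fair coin, so that $h=1$. Let $B_t\in\{0,\dots,t-1\}$ be nondecreasing. Enlarge the state to store past observations, and let nature's signals through period $t$ reveal exactly $y_{1:B_t}$. Then $D\ge\kappa k$, where $k$ is the number of applications of $t\mapsto B_t$ that take $T-1$ to $0$. In particular:*

*(a) If $B_t=\min\{t-1,\lfloor t^\alpha\rfloor\}$ with $0<\alpha<1$, then $D=\kappa\log\log T/\log(1/\alpha)+O(1)$.*

*(b) If $B_t=\lfloor bt\rfloor$ with $0<b<1$, then $D=\kappa\log T/\log(1/b)+O(1)$.*

*(c) If $B_t=t-1$, then $D\ge\kappa(T-1)$.*

Part (c) shows that the price can become linear when $b=h$. It can also be linear when nature sees only the actions and restarts are free.

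**Theorem 4 (Perfect Adversarial Nature).** *In Example 1, let $\kappa=0$ and let nature observe each action before she selects that period's kernel. Then $0$ is a restart cost, and for every $\lambda\in\mathbf\Lambda$,*
$$D\ge\tfrac12\,(1-H(\lambda))\,(T-1),$$
*where $H$ is Shannon entropy.*

Whenever $\mathbf\Lambda$ contains a biased coin, this contradicts Theorem 8 of Rasouli and Saghafian (2018) as stated. Although nature sees $a_t$ before selecting $\gamma_t$, she must fix the hidden state $s_{t+1}$ before seeing $a_{t+1}$. Randomizing $a_{t+1}$ therefore remains useful.

## 7. Conclusions

Under (A1)–(A3) and a bounded restart cost, deterministic policies lose only $O(\log^*T)$ against a nature who sees nothing. Arbitrarily small ambiguity in the observation noise can make this loss unavoidable. As nature learns faster, the worst-case loss rises through $\log\log T$ and $\log T$ to order $T$.

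Three questions remain open. Theorem 1 is an existence result, and we do not know when its policy can be found efficiently. We prove a bounded price under known noise only for switching RPOMDPs. Finally, the examples in Theorem 3 use growing state spaces, and we do not know whether a fixed state space attains the same rates.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Fix a randomized policy $\sigma$ and a partition. We build nature's policy one interval at a time, so that $\sigma$ earns at most $1+\underline V(I)$ in each interval $I$. This is immediate if $|I|=1$. Otherwise, let $t$ be the first period of $I$ and let $I'=I\setminus\{t\}$.

In period $t$, nature selects her forcing kernel in case (a) and any kernel in case (b). This determines the joint law of $(d,y_{1:t},s_{t+1})$, where $d$ is the deterministic policy drawn by $\sigma$.

Define a policy $\sigma'$ for the interval problem as follows. It privately draws $(d,y,s)$ from this law, forces $s$ in period $t$, and ignores that period's observation. During $I'$ it acts as $d$ would after observing $y$.

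Some starting state and some policy $\psi'$ hold $\sigma'$ to $\underline V(I)$ on $I$. Since utilities are nonnegative, they also do so on $I'$. Nature's period-$t$ signal in this problem is constant in case (b). In case (a), it is independent of the private draw, because the same forcing action is always used. We may thus fix a value of that signal and assume that $\psi'$ ignores it during $I'$.

Let nature follow $\psi'$ during $I'$ in the original problem. The play on $I'$ then has the same law as under $\sigma'$, and period $t$ contributes at most $1$. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

We use Hoeffding's (1963) inequality: if $X_i\in[0,b_i]$ are independent, their sum falls more than $\varepsilon$ below its mean with probability at most $\exp(-2\varepsilon^2/\sum_i b_i^2)$.

**Lemma 1 (One Interval).** *Assume (A1)–(A3). Let $n<t\le T$ satisfy $hn\ge B_t+7\log t+\log N$, and let $I=\{n+1,\dots,t\}$. Every deterministic policy for periods $1,\dots,n$ has a deterministic extension that earns at least $\underline V(I)-t^{-2}$ on $I$ against every policy of nature.*

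*Proof.* Let $\sigma_I$ be optimal for the interval problem. For each possible record $y=y_{1:n}$, draw a deterministic interval policy $d^y$ from $\sigma_I$, independently across $y$. The extension follows $d^y$ after observing $y$.

Fix a vertex-valued policy $\psi$ for periods $1,\dots,t$. Let $P(y,z,s)$ be the probability that $y_{1:n}=y$, that nature's first $n$ signals equal $z$, and that $s_{n+1}=s$. This probability does not depend on the draws. By (A3) and successive conditioning, its marginal satisfies $P(y)\le2^{-hn}$.

The expected utility on $I$ is $\sum_yX_y$, where
$$X_y=\sum_{z,s}P(y,z,s)\,J_I(d^y,s,\psi^z).$$
Here $\psi^z$ is the continuation of $\psi$ after $z$, and $J_I$ is the expected utility in the interval problem started at $s$. The variables $X_y$ are independent, lie in $[0,tP(y)]$, and have means at least $P(y)\underline V(I)$. Since $\sum_yP(y)^2\le2^{-hn}$,
$$\Pr\Big\{\sum_yX_y<\underline V(I)-t^{-2}\Big\}\le\exp\big(-2\cdot 2^{hn}t^{-6}\big)\le\exp\big(-2Nt\,2^{B_t}\big).$$

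Nature has at most $t2^{B_t}$ signal histories through period $t$. She therefore has at most $\exp(t2^{B_t}\ln N)$ vertex-valued policies. By the union bound, some realization of the draws works against all of them, and hence against every policy. ∎

*Proof of Theorem 1.* Let $t_j=F^j(T)$. This sequence decreases strictly until it reaches a fixed point, so there is $k'\le k$ with $t_0>\dots>t_{k'}=t_k\ge1$.

Play arbitrarily in the first $t_k$ periods. Apply Lemma 1, in chronological order, to the intervals $I_j=\{t_{j+1}+1,\dots,t_j\}$ for $j<k'$. Their right endpoints are distinct integers that are at least $2$, so the errors $t_j^{-2}$ sum to less than $1$. Hence
$$V^{\det}\ge\sum_{j<k'}\underline V(I_j)-1 .$$
On the other hand, (1) and (A1) give $V\le t_k+\sum_{j<k'}\underline V(I_j)+\kappa(k'+1)$. Subtracting proves the theorem. ∎

*Proof of Corollary 1.* In each case we choose $k$ so that $F^k(T)$ is bounded. Below, $C_0\ge1$ depends only on $h$, $N$, and $b$ or $\alpha$.

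(a) We have $F(t)\le C_0(1+\log t)$. Choose $M\ge1$ with $C_0(2+\log M)\le M$. If $x\ge1$ and $t\le M2^x$, then $F(t)\le Mx$. For $k=\log^*T$ we have $T\le M\,\mathrm{tow}(k)$, and therefore $F^k(T)\le M$.

(b) We have $F(t)\le C_0t^\alpha$, so $\log F^k(T)\le\alpha^k\log T+(\log C_0)/(1-\alpha)$. Take $k=\lceil\log\log T/\log(1/\alpha)\rceil$.

(c) With $\theta=b/h$, we have $F(t)\le\theta t+C_0\sqrt t$. Hence $\sqrt{F(t)}\le\sqrt{\theta t}+C_0/(2\sqrt\theta)$, and $\sqrt{F^k(T)}\le\sqrt{\theta^kT}+O(1)$. Take $k=\lceil\log T/\log(1/\theta)\rceil$. ∎

### A.3. Proof of Theorem 2

Constants in this proof may depend on the model, but not on $T$ or on the policy. Let $\bar c=\max c$, let $v$ be the value of the matrix game, and define
$$\ell(x)=v-\min_g\sum_ax(a)r(a,g).$$
There are constants $\xi_1,\xi_2>0$ such that every mixed action $x$ satisfies
$$\xi_1\|x-x^*\|\le\ell(x)\le\xi_2\|x-x^*\|. \tag{2}$$
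The upper bound is Lipschitz continuity. For the lower bound, split the simplex into finitely many polytopes on which $\ell$ is affine. Since $\ell>0$ away from $x^*$, some $\xi_1$ works at all their vertices. Convexity of the norm extends the inequality to each polytope.

For a deterministic policy $d$ and a sequence $\lambda=(\lambda_1,\dots,\lambda_T)\in\mathbf\Lambda^T$, the observations are independent. Let $x_t(\lambda)$ be the resulting law of $a_t$, and put
$$\mathrm{Loss}(d,\lambda)=\sum_{t=2}^T\ell(x_t(\lambda))+\sum_{t=2}^TE_\lambda\,c(a_{t-1},a_t).$$
The hidden conditions do not affect the observations, so nature minimizes over each of them separately. She can thus hold any policy to $v$ in each period $t\ge2$, while a constant action drawn from $x^*$ earns at least $v$. Hence $V=vT+O(1)$, and
$$D=\min_d\sup_\lambda\mathrm{Loss}(d,\lambda)+O(1). \tag{3}$$

**Part (a), lower bound.** Fix $d$, and let
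$$L=\sup_\lambda\sum_{t=2}^T\|x_t(\lambda)-x^*\| .$$
Fix also a sequence $\lambda$ for which this sum is at least $L-1$. Expectations below are taken under $\lambda$.

*Step 1: Conditioning as a signed combination.* Choose a basis $\mu_1,\dots,\mu_m$ of $\mathbb R^{\mathbf W}$ from $\mathbf\Lambda$, and write $e_w=\sum_i\omega_{w,i}\mu_i$. Summing coordinates gives $\sum_i\omega_{w,i}=1$. Let $K$ be an integer with $\sum_i|\omega_{w,i}|\le K$ for every $w$.

Let $x_t(\lambda\mid y_{1:n})$ be the conditional law of $a_t$ given $y_{1:n}$. By independence, it is obtained from $x_t(\lambda)$ by replacing $\lambda_j$ with $e_{y_j}$ for each $j\le n$. Since $x_t$ is linear in each $\lambda_j$,
$$x_t(\lambda\mid y_{1:n})-x^*=\sum_{i_1,\dots,i_n}\Big(\prod_{j\le n}\omega_{y_j,i_j}\Big)\Big(x_t(\mu_{i_1},\dots,\mu_{i_n},\lambda_{n+1},\dots,\lambda_T)-x^*\Big).$$
Every sequence on the right belongs to $\mathbf\Lambda^T$. Taking norms, summing over $t$, and averaging over $y_{1:n}$ gives
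$$\sum_{t=2}^TE\,\|x_t(\lambda\mid y_{1:n})-x^*\|\le K^nL. \tag{4}$$

*Step 2: Times at which the action has been redrawn.* Let $R(n)=2n+n^2K^n$ and $t_0=\lceil L\rceil+1$. Suppose that $t_j$ has been defined and $R(t_j)\le T$. There are $t_j^2K^{t_j}$ integers in $(2t_j,R(t_j)]$. By (4), one of them, which we call $t_{j+1}$, satisfies
$$E\,\|x_{t_{j+1}}(\lambda\mid y_{1:t_j})-x^*\|\le L/t_j^2\le1/t_j. \tag{5}$$
The construction stops at the first index $k$ with $R(t_k)>T$. Note that $t_j\ge2^j$.

To bound $k$ from below, choose $C_1\ge2$ with $R(n)\le2^{C_1n}$ for all $n\ge1$, and put $m_j=2C_1t_j$. Since $2C_1\le2^{C_1}$, we have $m_{j+1}\le2^{m_j}$ and $T\le2^{m_k}$. Therefore
$$k\ge\log^*T-1-\log^*\big(2C_1(L+2)\big). \tag{6}$$

*Step 3: The cost of each redraw.* Let $1\le j<k$. The action $a_{t_j}$ is a function of $y_{1:t_j}$. By (5), the joint law of $(a_{t_j},a_{t_{j+1}})$ is within $1/t_j$ of $x_{t_j}(\lambda)\otimes x^*$. By (5) at index $j-1$ and convexity, $x_{t_j}(\lambda)$ is within $1/t_{j-1}$ of $x^*$. Thus
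$$E\,c(a_{t_j},a_{t_{j+1}})\ge\kappa^*-\bar c\,(1/t_j+1/t_{j-1}).$$
By the triangle inequality for $c$, the total expected switching cost is at least $\kappa^*(k-1)-3\bar c$. Combining this with (2) and (6) gives
$$\mathrm{Loss}(d,\lambda)\ge\kappa^*\log^*T+\Big[\xi_1(L-1)-\kappa^*\log^*\big(2C_1(L+2)\big)\Big]-2\kappa^*-3\bar c .$$
The bracket is bounded below over $L\ge0$. By (3), $D\ge\kappa^*\log^*T-O(1)$.

**Part (a), upper bound.** We first build one action from $q^2$ observations. Fix $w_0\in\mathbf W$, split the observations into $q$ groups of size $q$, and record the parity of the number of occurrences of $w_0$ in each group. Under any $\lambda$, these bits are independent, and each has a law within $(1-2\eta)^q$ of the fair coin.

Assign the $2^q$ bit strings to actions so that each action $a$ receives a fraction within $2^{-q}$ of $x^*(a)$. The law of the resulting action differs from $x^*$ by at most
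$$q(1-2\eta)^q+|\mathbf A|2^{-q}\le C_2\theta^q$$
for constants $C_2$ and $\theta\in(0,1)$.

Choose $q_0\ge1$ so that $\lfloor\theta^{-q/4}\rfloor\ge4^{\sqrt q}$ for all $q\ge q_0$, and let $q_{j+1}=\lfloor\theta^{-q_j/4}\rfloor$. Then $\sqrt{q_j}\ge\mathrm{tow}(j)$. Divide time into epochs of lengths $q_0^2,q_1^2,\dots$, of which at most $\log^*T+1$ meet the horizon. Play a fixed action in epoch $0$. Throughout epoch $j+1$, play the action built from the observations of epoch $j$.

By (2), epoch $j+1$ contributes at most $\xi_2C_2\theta^{q_j}q_{j+1}^2\le\xi_2C_2\theta^{q_j/2}$ to the first sum in $\mathrm{Loss}$. The actions of epochs $j+1$ and $j+2$ are independent, so the expected cost of switching between them is at most $\kappa^*+2\bar cC_2\theta^{q_j}$. Both error terms are summable in $j$, and epoch $0$ and the first switch contribute $O(1)$. By (3), $D\le\kappa^*\log^*T+O(1)$.

**Part (b).** Since $\mathbf\Lambda$ does not span, some $\phi:\mathbf W\to\mathbb R$ with $\max|\phi|=1$ has mean zero under every member of $\mathbf\Lambda$. Its second moment under each of them is at least $\eta$.

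Put $M_0=x^*$. Let $a_t$ be the first action that maximizes $M_{t-1}(a)$, and define
$$M_t=e_{a_t}+\Big(1+\frac{\phi(y_t)}{|\mathbf A|}\Big)(M_{t-1}-e_{a_t}),\qquad\rho_t=1-\max_aM_t(a).$$
The update multiplies every coordinate other than $a_t$ by a factor in $[0,1+1/|\mathbf A|]$. Those coordinates had total mass $\rho_{t-1}\le1-1/|\mathbf A|$, so $M_t$ remains a probability vector. Under every $\lambda$, $(M_t)$ is a martingale, and $\rho_t\le\rho_{t-1}(1+\phi(y_t)/|\mathbf A|)$.

For $|z|\le1$ we have $\sqrt{1+z}\le1+z/2-z^2/12$. With $\zeta=1-\eta/(12|\mathbf A|^2)$, it follows that $E\rho_t\le E\sqrt{\rho_t}\le\zeta^t$.

Now $\|e_{a_{t+1}}-M_t\|=2\rho_t$ and $EM_t=x^*$, so $\|x_{t+1}(\lambda)-x^*\|\le2\zeta^t$. Also $\|M_t-e_{a_t}\|\le4\rho_{t-1}$, so
$$\Pr\{a_{t+1}\ne a_t\}=\tfrac12E\|e_{a_{t+1}}-e_{a_t}\|\le3\zeta^{t-1}.$$
Both sums in $\mathrm{Loss}$ are therefore bounded uniformly in $\lambda$ and $T$, and (3) gives $D=O(1)$. ∎

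### A.4. Proof of Theorem 3

Nature's signals do not depend on the DM's actions. By Example 1, $V=vT-\kappa$ and $\kappa$ is a restart cost.

Fix a deterministic policy, and write $f_t=(-1)^{a_t}$. In period $t$, let nature set the next hidden condition to the most probable value of $a_{t+1}$ given $y_{1:B_t}$. The expected payoff $r$ in period $t+1$ is then $v(1-\varepsilon_t)$, where
$$\varepsilon_t=E\,\big|E[f_{t+1}\mid y_{1:B_t}]\big| .$$

Since $f_{B_t+1}$ is a function of $y_{1:B_t}$, we have $E[f_{B_t+1}f_{t+1}]\le\varepsilon_t$. The two actions therefore differ with probability at least $(1-\varepsilon_t)/2$, and the expected switching cost in periods $B_t+2,\dots,t+1$ is at least $\kappa(1-\varepsilon_t)$. Relative to $v$ per period, the total shortfall in this window is at least
$$v\varepsilon_t+\kappa(1-\varepsilon_t)\ge\kappa,$$
because $v\ge\kappa$. The $k$ windows along the orbit of $T-1$ partition $\{2,\dots,T\}$. Hence $V^{\det}\le vT-\kappa-\kappa k$, which gives $D\ge\kappa k$.

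It remains to count the steps, for large $T$.

(a) For $t\ge2$ we have $B_t\ge\max\{1,t^\alpha/2\}$. The orbit thus reaches $1$ after $k-1$ steps, and $0\ge\alpha^{k-1}\log(T-1)-1/(1-\alpha)$. Hence $k\ge\log\log T/\log(1/\alpha)-O(1)$.

(b) Since $B_t\ge bt-1$, we have $0\ge b^k(T-1)-1/(1-b)$. Hence $k\ge\log T/\log(1/b)-O(1)$.

(c) Here $k=T-1$.

Corollary 1 supplies the matching upper bounds in (a) and (b). ∎

### A.5. Proof of Theorem 4

Fresh uniform actions earn $1/2$ per period in every interval problem, and nature can hold any policy to $T/2$ in the full problem. Thus $V=T/2$, and $0$ is a restart cost.

Fix a deterministic policy. Let nature always use $\lambda$, and set the next hidden condition to the most probable value of $a_{t+1}$ given $a_{1:t}$. Binary entropy satisfies $H(p)\ge2\min\{p,1-p\}$, so the expected utility in period $t+1$ is at most $\frac12H(a_{t+1}\mid a_{1:t})$. By the chain rule, periods $2,\dots,T$ together earn at most
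$$\tfrac12H(a_{1:T})\le\tfrac12H(y_{1:T-1})=\tfrac12(T-1)H(\lambda).$$
The first period earns $1/2$, and the bound follows. ∎
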